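\documentclass{article}
\usepackage[a4paper,left=3cm,right=3cm,top=3.5cm,bottom=3cm]{geometry}
\usepackage[title]{appendix}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Se}{\Sigma_{\varepsilon}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\dA}{\delta_{\rm AMP}}
\newcommand{\dD}{\delta_{\rm DT}}
\DeclareMathOperator*{\argmin}{arg\,min}
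\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\dig}{dig}

\title{Learned sparsity-promoting regularizers simulate deep networks\\ and cross the Donoho--Tanner transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well $\ell^1$ regularization can solve a linear inverse problem when the synthesis operator $B$ is learned for the given forward operator $A$ and has polynomially many atoms. For every $A$ with $m$ independent measurements, we prove that a single Lasso or basis pursuit problem reproduces any odd, bias-free ReLU null-space network with $O(m)$ neurons and polynomial sensitivity, at the price of an arbitrarily small fraction of the measurements. In Gaussian compressed sensing with i.i.d.\ signal entries, these regularizers therefore reach the recovery threshold of Bayes-optimal approximate message passing. For every bounded symmetric sparse prior, this threshold lies strictly below the Donoho--Tanner transition. In contrast, if the nonzero entries have a density, no dictionary chosen independently of $A$ crosses that transition, whatever its size. For suitable priors of this kind, with $k$ nonzero entries out of $n$, about $k$ measurements suffice for stable recovery and about $2k$ for exact recovery, in place of $2k\log(n/k)$.
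\end{abstract}

\section{Problem formulation and main contributions}\label{sec:intro}

We wish to recover an element $x$ of a real Hilbert space $X$ from finitely many measurements
\begin{equation}
y=Ax+\varepsilon\in\R^m,
\end{equation}
where $A\colon X\to\R^m$ is linear, bounded and onto. We write $A^\dagger$ for its pseudo-inverse and $P=\operatorname{Id}-A^\dagger A$ for the orthogonal projection onto $\ker A$. The noise covariance $\Se$ is assumed invertible; in the absence of noise, it is replaced by the identity.

A synthesis operator, or dictionary, is a linear map $B\colon\R^N\to X$, and its columns are its atoms. It defines the Lasso and the basis pursuit reconstructions
\begin{align}
R_B(y)&=B\argmin_{u\in\R^N}\Big\{\tfrac12\|\Se^{-1/2}(ABu-y)\|^2+\|u\|_1\Big\},\label{eq:lasso}\\
R^0_B(y)&=B\argmin_{u\in\R^N}\big\{\|u\|_1:\ ABu=y\big\}.\label{eq:bp}
\end{align}
Let $\cB_N$ be the class of operators with at most $N$ atoms for which \eqref{eq:bp} has exactly one minimizer for every $y$. The minimizer $\hat u$ in \eqref{eq:lasso} is then unique too: $AB\hat u$ is unique by strict convexity, and $\hat u$ solves \eqref{eq:bp} with data $AB\hat u$.

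Alberti, De Vito, Helin, Lassas, Ratti and Santacesaria \cite{source} select $B$ by minimizing the expected loss
\begin{equation}
L(B)=\E\|R_B(y)-x\|^2,
\end{equation}
and they bound the excess loss incurred when the expectation is replaced by a sample mean. (They obtain uniqueness from finite basis injectivity, which cannot hold when $N>m$.) Such bounds compare the learned operator with the best one in its class. They leave open \emph{how good the best one is}. We address this question for the classes $\cB_N$ with $N$ polynomial in the dimension.

\subsection*{Motivation}

The optimal Tikhonov regularizer is explicit and does not depend on $A$ \cite{tikh}. For the $\ell^1$ penalty no such description is available. A one-dimensional example in \cite[Appendix B]{source} shows that the optimal scale of $B$ depends on $A$ and on the noise. For signals that are sparse in the canonical basis, the benchmark in \cite[Section 5]{source} is a multiple of the identity, and training over square matrices does return that basis. One might thus expect supervised learning to do little more than Dictionary Learning followed by the tuning of a parameter. In compressed sensing it would then be subject to the Donoho--Tanner transition, in line with the known barriers for convex regularization \cite{CM,TYR}.

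For overcomplete operators this expectation is wrong. A learned dictionary can use its atoms to compute, as well as to represent the signal.

\subsection*{Main contribution of this paper}

We prove the following results.
\begin{enumerate}
\item For every $A$ and every distribution of the data, $R_B$ and $R^0_B$ can approximate the null-space network $A^\dagger y+PG(y')$. Here $G$ is any odd, bias-free ReLU network of size $W$, and $y'$ omits $r$ of the measurements. The number of atoms is polynomial when $W=O(r)$ (Theorem \ref{thm:sim}).
\item In Gaussian compressed sensing with $m/n\to\delta$, dictionaries of polynomial size give stable recovery as soon as $\delta$ exceeds the threshold $\dA$ of Bayes-optimal approximate message passing (Theorem \ref{thm:amp}). Basis pursuit is exact when $\delta>\dA+\pi_c$, where $\pi_c$ is the non-atomic mass of the prior (Theorem \ref{thm:exact}).
\item For every sparse prior in our model, $\dA$ is strictly smaller than the Donoho--Tanner threshold, and the ratio can be arbitrarily small (Proposition \ref{prop:thresholds}). When the nonzero entries have a density, operators that are independent of $A$ fail below the Donoho--Tanner threshold (Proposition \ref{prop:barrier}). Supervised learning and Dictionary Learning thus have different phase transitions.
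\item Empirical risk minimization attains the stable recovery guarantee from polynomially many training pairs (Corollary \ref{cor:erm}).
\end{enumerate}

These are statements on what the model class can achieve. The degree of the polynomial is large and grows as the thresholds are approached, the atoms have very different norms, and we do not claim that gradient descent finds them. The gain takes place in $\ker A$, so we obtain nothing for injective operators.

\subsection*{Comparison with existing literature}

The transition of basis pursuit is due to Donoho and Tanner \cite{DT}; see also \cite{DMM}. It can be crossed by Bayes-optimal approximate message passing (AMP) \cite{KMSSZ,BM}, and by solving several $\ell^1$ problems with data-dependent weights \cite{KXAH}. For one convex problem, the closest work is that of Celentano and Montanari \cite{CM}. They bound from below the error of a broad class of convex penalties, and show that it typically exceeds the error of AMP. Tan, Yang and Rush \cite{TYR} treat separable penalties with rotationally invariant designs. In both papers the penalty does not depend on the realization of $A$. Our results show that this restriction is essential, already for one $\ell^1$ problem of polynomial size. Proposition \ref{prop:barrier} is a variant of the barrier of \cite{CM}, and we include a direct proof.

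Optimal regularizers that depend on the signal model alone are studied in \cite{CRPW,TGV,LOSC}, and dictionaries adapted to the population covariance of a design in \cite{KKMR}. Unser and Ducotterd \cite{UD} show that synthesis penalties approximate all norms. Uniform approximation, however, needs exponentially many atoms even for the Euclidean norm. Null-space networks were introduced in \cite{SAH}. Unrolling \cite{GL} goes in the direction opposite to ours, as it approximates the Lasso by a network.

It is known that linear programs can evaluate circuits \cite{DLR} and piecewise affine maps \cite{HGL}, and that convex problems with geometrically decreasing weights imitate feed-forward networks \cite{ZE}. These constructions introduce as many auxiliary constraints or penalty terms as they need. In \eqref{eq:bp} there are exactly $m$ constraints, and each of them already carries a measurement. Spending one per neuron would not allow even one step of AMP. Our construction overcomes this by evaluating many neurons in one equation. It stores several integers as the digits of one number, a device familiar from Kronecker substitution and from bit extraction in networks \cite{BMM}. The last stage of our exact recovery scheme is a form of $\ell^1$ minimization with partially known support \cite{VL}.

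\section{Theoretical results on the expressive power of the synthesis problem}\label{sec:sim}

In this section $A$ is arbitrary. We first specify the networks to be simulated.

\begin{definition}
A \emph{network} of size $W$ with $d\le W$ inputs is a map $G\colon\R^d\to X$ of the form $G(v)=\sum_{j\le W}a_j(v)\,o_j$, where $o_j\in X$ and the units $a_j$ satisfy
\begin{equation}\label{eq:net}
a_i=v_i\quad(i\le d),\qquad a_i=\Big(\sum_{j<i}w_{ij}a_j\Big)_+\quad(d<i\le W).
\end{equation}
Given an integer $\Lambda\ge1$, the network is \emph{$\Lambda$-stable} if $|w_{ij}|\le\Lambda$, $\|o_j\|\le\Lambda$, and the following holds for all $v$ and all $\xi\ge0$: if $\tilde a\in\R^W$ satisfies each equation in \eqref{eq:net} up to an error $\xi$, then $\|\tilde a-a(v)\|_\infty\le\Lambda\xi$.
\end{definition}

Comparison with the input $0$ gives $\|a(v)\|_\infty\le\Lambda\|v\|_\infty$. For bounded depth and polynomially bounded weights, $\Lambda$ is polynomial in $W$. The depth is not otherwise restricted.

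Every $R_B^0$ is odd, positively homogeneous and a right inverse of $A$. This is why we consider odd networks without biases, acting in $\ker A$. If $(x,y)$ and $(-x,-y)$ have the same law, oddness costs nothing: replacing $G$ by its odd part at most doubles $W$ and, by convexity, does not increase the loss.

\begin{thm}\label{thm:sim}
There is a universal constant $C_0$ with the following property. Let $m=d+r$ with $d\ge1$ and $r\ge8$. Let $y$ be a square-integrable random vector in $\R^m$, and put $y'=(y_1,\dots,y_d)$. Let $G$ be an odd $\Lambda$-stable network of size $W$ with $d$ inputs, and let $\eta\in(0,1)$. Then there exists $B\in\cB_N$, with
\begin{equation}\label{eq:N}
N\le m+(2W\Lambda/\eta)^{C_0\lceil W/r\rceil},
\end{equation}
such that both $R=R_B$ and $R=R^0_B$ satisfy
\[
\E\big\|R(y)-A^\dagger y-PG(y')\big\|^2\le\eta^2\,\E\|y\|^2 .
\]
\end{thm}

The proof is completed at the end of Section \ref{sec:construction}. A network that uses all the measurements can be treated as follows.

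\begin{cor}
Let $x$ and $y$ be square-integrable, and let $G$ be an odd $\Lambda$-stable network of size $W$ with $m$ inputs. For $8\le r<m$ and $\eta\in(0,1)$ there is $B\in\cB_N$, with $N$ as in \eqref{eq:N}, such that
\[
L(B)^{1/2}\le\big(\E\|A^\dagger y+PG(y)-x\|^2\big)^{1/2}+\big(\eta+\operatorname{Lip}(G)\sqrt{r/m}\big)\big(\E\|y\|^2\big)^{1/2}.
\]
\end{cor}
\begin{proof}
Order the coordinates of $y$ by decreasing second moment, so that $\E\|y-(y',0)\|^2\le\frac rm\E\|y\|^2$. Apply Theorem \ref{thm:sim} to $G(\cdot,0)$.
\end{proof}

\subsection{Triangular systems and lookup tables}

The first lemma merges a sequence of weighted $\ell^1$ problems into one. It rests on the classical equivalence between lexicographic and weighted linear programs \cite{SS}, which we need uniformly in the right-hand side.

\begin{lemma}\label{lem:cascade}
Let $D\in\R^{m\times N}$ be block lower triangular, with $J$ rectangular diagonal blocks of full row rank. Split $u\in\R^N$ accordingly, and let $\Phi_g(u)$ be an $\ell^1$ norm, with positive weights, of the $g$-th block of $u$. There is a continuous, odd, positively homogeneous map $\su\colon\R^m\to\R^N$ with these properties.
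\begin{enumerate}[(i)]
\item The point $\su(b)$ minimizes $(\Phi_1,\dots,\Phi_J)$ lexicographically on $\{Du=b\}$. In particular, its $g$-th block minimizes $\Phi_g$ subject to the $g$-th block of equations, the earlier blocks of unknowns being frozen.
\item For every invertible $T\in\R^{m\times m}$ and every linear $O\colon\R^N\to X$, there is $B\in\cB_N$ with
\[
R^0_B(y)=A^\dagger y+PO\,\su(Ty),\qquad y\in\R^m.
\]
\item For this $B$ and $s>0$, we have $R^0_{sB}=R_B^0$ and $R_{sB}(y)=R^0_B(y_s)$, where $\|y_s-y\|\le C/s$ and $C$ does not depend on $s$ or $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend the list $\Phi_1,\dots,\Phi_J$ by the $N$ functions $|u_j|$. A nonnegative polyhedral function attains its minimum on a nonempty polyhedron, so the extended list has a lexicographic minimizer $\su(b)$. It is unique, because the minimizers form a convex set on which every $|u_j|$ is constant. Any solution of the first $g$ blocks of equations extends to a solution of $Du=b$, so (i) holds.

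We claim that, for some $\nu>0$ and all $b$, the point $u=\su(b)$ is the only minimizer on $\{Du=b\}$ of
\[
\Phi(u)=\sum_k\nu^k\Phi_k(u)=:\sum_j\lambda_j|u_j|.
\]
Let $\mathcal Z\subset\ker D\setminus\{0\}$ be a finite set that contains generators of the intersection of $\ker D$ with each closed orthant. For $z\in\mathcal Z$ and small $s>0$ we have $\Phi_k(u+sz)=\Phi_k(u)+s\Phi_k'(u;z)$. Hence the vector $(\Phi'_k(u;z))_k$ is nonzero, and its first nonzero entry is positive. This vector depends on $u$ only through its sign pattern, so finitely many such vectors occur as $b$ and $z$ vary. For small $\nu$, therefore, $\Phi'(u;z)>0$ in all cases. Since $\Phi'(u;\cdot)$ is linear on each closed orthant, it is positive on all of $\ker D\setminus\{0\}$. The claim follows by convexity.

The optimal value $\Phi(\su(b))$ is a norm of $b$. Together with uniqueness, this shows that $\su$ is odd, homogeneous and locally bounded, with closed graph. Thus it is continuous.

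For (ii), set
\[
B=(A^\dagger T^{-1}D+PO)\diag(\lambda)^{-1}.
\]
Then $AB=T^{-1}D\diag(\lambda)^{-1}$, so the unique minimizer in \eqref{eq:bp} is $\diag(\lambda)\su(Ty)$. For (iii), put $y_s=AR_{sB}(y)$. The optimality condition of \eqref{eq:lasso} gives $\|s(AB)^T\Se^{-1}(y-y_s)\|_\infty\le1$, and $(AB)^T$ is injective.
\end{proof}

The diagonal blocks that we use round their input to an integer point. For $h\in(0,\frac12)$ and integers $k,M\ge1$, let
\[
\Gamma_M=\{q\pm h:\ q\in\Z,\ |q|\le M\},\qquad c(z)=3k(M+1)^2+\|z\|^2\quad(z\in\Gamma_M^k).
\]
The \emph{label} $[z]$ of $z$ is the nearest point of $\Z^k$. The \emph{table} of dimension $k$ and range $M$ is the problem
\begin{equation}\label{eq:table}
\min\Big\{\sum_{z\in\Gamma_M^k}c(z)|u_z|:\ \sum_zu_z=t,\ \sum_zu_z\,z=b\Big\},\qquad (t,b)\in\R\times\R^k .
\end{equation}

\begin{lemma}\label{lem:table}
The constraints in \eqref{eq:table} have full row rank, and every minimizer $u$ satisfies:
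\begin{enumerate}[(i)]
\item $\|u\|_1\le2\max\{|t|,\|b\|_\infty/M\}$;
\item if $t>0$ and $\|b/t-q\|_\infty<h$ for some $q\in\Z^k$ with $\|q\|_\infty\le M$, then $u\ge0$, and $u_z=0$ unless $[z]=q$.
\end{enumerate}
The same holds if some columns are repeated, with the same cost.
\end{lemma}

\begin{proof}
The convex hull of the points $\pm(1,z)$ contains $[-1,1]\times[-M,M]^k$, and any two costs differ by a factor of at most $2$. This gives the rank and (i). For (ii), consider the affine function
\[
\phi(z)=c(z)-\sum_i\big((z_i-q_i)^2-h^2\big)=3k(M+1)^2+\sum_i(2q_iz_i-q_i^2+h^2).
\]
On $\Gamma_M^k$ we have $0\le\phi\le c$, and $\phi(z)=c(z)$ exactly when $[z]=q$. So every feasible $u$ satisfies
\[
\sum_zc(z)|u_z|\ge\sum_z\phi(z)u_z=t\,\phi(b/t),
\]
with equality exactly when $u$ is nonnegative and supported on $\{[z]=q\}$. Such a $u$ exists, because $b/t$ lies in the cube with these vertices.
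\end{proof}

\subsection{Construction of the synthesis operator}\label{sec:construction}

Let $G$, $r$ and $\eta$ be as in Theorem \ref{thm:sim}. We fix
\begin{equation}\label{eq:param}
\begin{gathered}
\ell=\lceil4W/r\rceil,\qquad Q=\lceil2\Lambda^2W^2/\eta\rceil,\qquad \zeta^{-1}=\lceil400\Lambda^4W^2/\eta^2\rceil,\qquad V=Q/\zeta,\\
U=2\Lambda V,\qquad \beta=2W\Lambda U+1,\qquad \gamma=\zeta^3/W,\qquad h=(1-\gamma)/2 .
\end{gathered}
\end{equation}

\paragraph{An integer version of the network.}
Given integers $\tilde a_1,\dots,\tilde a_d$, define
\begin{equation}\label{eq:intnet}
\tilde a_i=\min\Big\{U,\Big(\sum_{j<i}\lfloor w_{ij}\tilde a_j\rfloor\Big)_+\Big\},\qquad d<i\le W .
\end{equation}
If $\|v\|_\infty\le V$ and $|\tilde a_i-v_i|\le1$ for $i\le d$, then
\begin{equation}\label{eq:round}
\|\tilde a-a(v)\|_\infty\le\Lambda W .
\end{equation}
Indeed, the recursion without the minimum satisfies \eqref{eq:net} up to an error $W$. Its values thus obey \eqref{eq:round} and are bounded by $\Lambda V+\Lambda W\le U$, so the minimum has no effect.

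\paragraph{Packing $\ell$ units into one integer.}
Split $\{1,\dots,d\}$, and then $\{d+1,\dots,W\}$, into as few intervals of length at most $\ell$ as possible. We call them \emph{input groups} and \emph{hidden groups}, and list them in order as $I_1,\dots,I_J$. Then $2J\le2W/\ell+4\le r$.

An input group receives a table of dimension $|I_g|$ and range $V+1$. For a label $q$ of this table we put $\alpha_i(q)=q_i$, $i\in I_g$.

A hidden group $I_g=\{i_0<i_1<\cdots\}$ receives a table of dimension \emph{one} and range $\beta^\ell$. Each integer has a unique finite expansion $q=\sum_{k\ge0}\dig_k(q)\beta^k$ with integer digits $|\dig_k(q)|\le W\Lambda U$. We define recursively
\[
\alpha_{i_k}(q)=\min\Big\{U,\Big(\dig_k(q)+\sum_{j\in I_g,\ j<i_k}\lfloor w_{i_kj}\,\alpha_j(q)\rfloor\Big)_+\Big\}.
\]
For $g'<g$ and a label $q$ of the table of $I_{g'}$, we also put
\[
\mu_{gg'}(q)=\sum_{k=0}^{|I_g|-1}\beta^k\sum_{j\in I_{g'}}\lfloor w_{i_kj}\,\alpha_j(q)\rfloor .
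\]
Since $|\alpha_j|\le U$ for all $j$,
\begin{equation}\label{eq:mu}
\sum_{g'<g}\max_q|\mu_{gg'}(q)|\le W\Lambda U\,\frac{\beta^\ell-1}{\beta-1}<\frac{\beta^\ell}2 .
\end{equation}
Given integer inputs with $|\tilde a_i|\le V+1$, define labels by $q_g=(\tilde a_i)_{i\in I_g}$ for input groups and $q_g=\sum_{g'<g}\mu_{gg'}(q_{g'})$ for hidden groups. Then
\begin{equation}\label{eq:decode}
\alpha_i(q_g)=\tilde a_i\qquad\text{for all $g$ and all }i\in I_g .
\end{equation}
Indeed, suppose this holds for the groups before a hidden group $I_g$. Uniqueness of the expansion gives $\dig_k(q_g)=\sum_{j<i_0}\lfloor w_{i_kj}\tilde a_j\rfloor$, and the definition of $\alpha_{i_k}$ becomes \eqref{eq:intnet}.

\paragraph{The linear system.}
Let $\omega\in\R^m$, $\theta\in[-\frac12,\frac12]$ and $\kappa\ge0$ be parameters, and put $t=\langle\omega,y\rangle$. Denote by $u_g=(u_{g,z})_z$ the unknowns of the $g$-th table. We impose
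\begin{align}
\sum_zu_{g,z}&=t+\kappa y_\bullet&&\text{for every group},\label{eq:mass}\\
\sum_zu_{g,z}\,z_i&=Qy_i+\theta t&&\text{for input groups and }i\in I_g,\label{eq:read}\\
\sum_zu_{g,z}\,z&=\sum_{g'<g}\sum_z\mu_{gg'}([z])\,u_{g',z}+\kappa y_\bullet&&\text{for hidden groups}.\label{eq:message}
\end{align}
Each $y_\bullet$ stands for a different coordinate among $y_{d+1},\dots,y_m$, which is possible since $2J\le r$. The unused coordinates go into one more block, with identity matrix, unit costs and right-hand sides $\kappa y_\bullet$.

Altogether we have $m$ equations $Du=T_\kappa y$. The matrix $D$ is as in Lemma \ref{lem:cascade} and does not depend on $(\omega,\theta,\kappa)$. Up to the order of its rows, $T_\kappa$ is a rank-one perturbation of $\diag(Q\operatorname{Id}_d,\kappa\operatorname{Id}_r)$, with determinant
\[
Q^d\kappa^r\Big(1+\theta Q^{-1}\sum_{i\le d}\omega_i+\kappa^{-1}\sum_{i\in I_\bullet}\omega_i\Big),
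\]
where $I_\bullet$ is the set of coordinates used as $y_\bullet$ in \eqref{eq:mass}. So, for almost every $\omega$, it is invertible for all small $\kappa>0$.

We say that $y\neq0$ is \emph{regular} if $|t|\ge\zeta\|y\|$ and, with $v=Qy'/t$, every $v_i+\theta$ is at distance less than $h$ from an integer $\tilde a_i$. In that case $\|v\|_\infty\le V$ and $|\tilde a_i-v_i|\le1$, so \eqref{eq:round} holds and the labels $q_g$ are defined.

\begin{proposition}\label{prop:run}
Let $y$ be regular with $t>0$. For $\kappa=0$ and for all sufficiently small $\kappa>0$, each block $u_g$, $g\le J$, of $\su(T_\kappa y)$ is nonnegative and supported on $\{[z]=q_g\}$. This remains true if columns of the tables are repeated and further blocks are appended to the system.
\end{proposition}

\begin{proof}
Let $\kappa=0$. By Lemma \ref{lem:cascade}(i), $u_g$ solves \eqref{eq:table} with mass $t$, and with $b$ given by the right-hand side of \eqref{eq:read} or \eqref{eq:message}. For an input group, $b/t=(v_i+\theta)_{i\in I_g}$. For a hidden group, induction and \eqref{eq:mass} give $b/t=\sum_{g'<g}\mu_{gg'}(q_{g'})=q_g$, which is within the range by \eqref{eq:mu}. In both cases Lemma \ref{lem:table}(ii) applies. Its hypotheses are open conditions on $(t,b)$, and $\su(T_\kappa y)$ is continuous in $\kappa$, so they persist for small $\kappa$. Repeated columns and later blocks do not affect this argument.
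\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sim}]
An input table has at most $(4V+6)^\ell$ columns, and a hidden one has $4\beta^\ell+2$. Thus $N\le m+W(6\beta)^\ell$. Since $\beta\le C\Lambda^8W^5\eta^{-3}$ with $C$ universal, \eqref{eq:N} holds. Define
\[
Ou=\frac1Q\sum_{g\le J}\sum_zu_{g,z}\sum_{j\in I_g}\alpha_j([z])\,o_j,\qquad \Delta(y)=\|O\su(T_0y)-G(y')\| .
\]
The function $\Delta$ is even and positively homogeneous. In Steps 1 and 2 we take $\|y\|=1$.

\textit{Step 1.} Let $y$ be regular. Replacing $y$ by $-y$ does not change $v$, so we may assume $t>0$. By Proposition \ref{prop:run} and \eqref{eq:decode}, $O\su(T_0y)=\frac tQ\sum_j\tilde a_jo_j$. By homogeneity, $G(y')=\frac tQ\sum_ja_j(v)o_j$. Hence \eqref{eq:round} gives
\[
\Delta(y)\le|t|\Lambda^2W^2/Q\le|t|\eta/2 .
\]

\textit{Step 2.} For any unit $y$, all the blocks of $\su(T_0y)$ satisfy $\|u_g\|_1\le2(|t|+\zeta)$. For input groups this is Lemma \ref{lem:table}(i). For hidden groups, the same lemma and \eqref{eq:mu} give $\|u_g\|_1\le\max\{2|t|,\max_{g'<g}\|u_{g'}\|_1\}$, and we conclude by induction. Since $\|G(y')\|\le W\Lambda^2$, we get
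\[
\Delta(y)\le2(|t|+\zeta)WU\Lambda/Q+W\Lambda^2\le10\,W\Lambda^2\max\{1,|t|/\zeta\}.
\]

\textit{Step 3.} Draw $\omega$ from the standard Gaussian law and, independently, $\theta$ uniformly. For a fixed unit $y$, the variable $t$ is standard normal, so $\Prob(|t|<\zeta)\le\zeta$. Given $\omega$ with $|t|\ge\zeta$, the probability that $y$ is not regular is at most $d\gamma\le\zeta^3$. By Steps 1 and 2,
\[
\E_{\omega,\theta}\,\Delta(y)^2\le\eta^2/4+100\,W^2\Lambda^4\big(\zeta+\zeta^3\zeta^{-2}\big)\le\tfrac34\eta^2 .
\]

\textit{Step 4.} Let now $y$ be the given random vector; we may assume $\E\|y\|^2>0$. By homogeneity and Fubini's theorem, we can fix $(\omega,\theta)$ such that $\E\Delta(y)^2<\eta^2\E\|y\|^2$ and $T_\kappa$ is invertible for small $\kappa>0$. By dominated convergence, the strict inequality survives when $T_0$ is replaced by $T_\kappa$ with $\kappa$ small. Lemma \ref{lem:cascade}(ii) gives $B\in\cB_N$ such that $R_B^0$ satisfies the required bound strictly. By Lemma \ref{lem:cascade}(iii) and dominated convergence, for large $s$ the operator $sB$ satisfies it for both reconstructions.
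\end{proof}

The entries of $D$ and the costs are rational numbers with $O(\log N)$ digits. By Cramer's rule, the set $\mathcal Z$ in Lemma \ref{lem:cascade} can be taken to consist of integer vectors of bit length polynomial in $N$. The same then holds for the rational numbers $\nu$ and $\lambda_j$. So the linear program defining $\su$ has polynomial size also when counted in bits.

\section{The optimal synthesis operator in compressed sensing}\label{sec:cs}

We now turn to the standard model of compressed sensing, where the limits of $\ell^1$ minimization are known exactly.

\begin{assumption}\label{ass:cs}
Let $X=\R^n$, $n\to\infty$ and $m/n\to\delta\in(0,1)$. The objects $A,x,\varepsilon$ are independent, and:
\begin{itemize}
\item $A$ has i.i.d.\ $\mathcal N(0,1/n)$ entries, and $\varepsilon\sim\mathcal N(0,\sigma^2\operatorname{Id})$ with $\sigma\ge0$;
\item $x$ has i.i.d.\ entries with a fixed symmetric law $\pi$ on $[-1,1]$, and $\rho=\Prob(x_1\ne0)>0$.
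\end{itemize}
\end{assumption}

The matrix $A$ is drawn once, and $L(B)$ is computed conditionally on it. We write w.h.p.\ for ``with probability tending to one'', and $Z$ for an independent standard Gaussian variable or vector. Let
\[
\mmse(\tau)=\E\big(x_1-\E[x_1\mid x_1+\tau Z]\big)^2,
\]
which is continuous, positive and nondecreasing for $\tau>0$. The state evolution of Bayes-optimal AMP is
\[
\cE_0=\E x_1^2,\qquad\tau_k^2=(\sigma^2+\cE_k)/\delta,\qquad\cE_{k+1}=\mmse(\tau_k).
\]
Each $\cE_k=\cE_k(\delta)$ is continuous in $\delta$, and $\cE_k$ decreases to a limit $\cE_\infty$. The AMP threshold and the Donoho--Tanner threshold (in the form of \cite{DMM}) are
\begin{equation}\label{eq:thresholds}
\dA=\sup_{\tau>0}\frac{\mmse(\tau)}{\tau^2},\qquad
\dD(\rho)=\min_{\lambda\ge0}\Big\{\rho(1+\lambda^2)+(1-\rho)\,\E(|Z|-\lambda)_+^2\Big\}.
\end{equation}
We recall that $\dD(\rho)\sim2\rho\log(1/\rho)$ as $\rho\to0$.

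\begin{thm}[Stable recovery]\label{thm:amp}
Let Assumption \ref{ass:cs} hold and let $\eta>0$. There is $C=C(\pi,\delta,\sigma,\eta)$ such that, w.h.p.\ over $A$,
\begin{equation}\label{eq:amp}
\frac1n\inf_{B\in\cB_{n^C}}L(B)\le\cE_\infty+\frac{\delta}{1-\delta}\,\sigma^2+\eta .
\end{equation}
If $\delta>\dA$, then $\cE_\infty\le\sigma^2\dA/(\delta-\dA)$.
\end{thm}

Without noise, the error of AMP is thus attained at every $\delta$. With noise, the second term is the cost of interpolating the data.

\begin{thm}[Exact recovery]\label{thm:exact}
Let Assumption \ref{ass:cs} hold with $\sigma=0$, and let $\pi_c\le\rho$ be the mass of the non-atomic part of $\pi$. If $\delta>\dA+\pi_c$, there is $C=C(\pi,\delta)$ such that, w.h.p.\ over $A$, some $B\in\cB_{n^C}$ satisfies
\[
\Prob\big(R^0_B(Ax)=x\ \big|\ A\big)\ge1-o(1).
\]
\end{thm}

The next two results put these thresholds in context. Their proofs are in Appendices \ref{app:DL} and \ref{app:thresholds}.

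\begin{proposition}\label{prop:barrier}
Let Assumption \ref{ass:cs} hold, and suppose that the law of $x_1$ given $x_1\ne0$ has a density. If $\delta<\dD(\rho)$, there is $c>0$ such that, for any deterministic operators $B=B_n\colon\R^{N_n}\to\R^n$, the following holds w.h.p.\ over $(A,x)$. Every minimizer $\hat u$ of \eqref{eq:bp}, for every right-hand side, satisfies $\|B\hat u-x\|>c\sqrt n$.
\end{proposition}

Every value of every map $R_{sB}$ is of the form $B\hat u$ with $\hat u$ as above. By conditioning, the proposition covers any operator learned from training signals alone, even with an oracle choice of its scale.

\begin{proposition}\label{prop:thresholds}
If $\rho<1$, then $\dA<\dD(\rho)$. Moreover, for all $\rho\in(0,1)$ and $\eta>0$ there is a law $\pi$ as in Proposition \ref{prop:barrier} with $\dA\le\rho+\eta$.
\end{proposition}

So for every sparse prior as in Proposition \ref{prop:barrier}, there is a nonempty interval $\dA<\delta<\dD(\rho)$ on which the two learning strategies separate. Without noise, the loss of the supervised problem is at most $\eta n$ for any fixed $\eta$, whereas that of Dictionary Learning stays above a fixed multiple of $n$. For the priors of Proposition \ref{prop:thresholds}, stable recovery holds for $\delta>\rho+\eta$, which is little more than one measurement per nonzero entry. Exact recovery holds for $\delta>2\rho+\eta$.

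\subsection{Message passing as a network}

\begin{lemma}\label{lem:amp}
Let $d/n\to\delta'\in(0,\delta)$, and let $A'$ consist of the first $d$ rows of $A$. Fix $K\ge1$ and $\eta>0$. There are a constant $C$ and an odd network $G$ with $d$ inputs, depending on $A$ only through $A'$, with size $n\le W\le Cn$ and depth at most $C$, such that:
\begin{enumerate}[(i)]
\item if $\|A'\|\le2$, then $|w_{ij}|,\|o_j\|\le C$ and $\|G(v)\|\le C\|v\|$ for all $v$;
\item w.h.p.\ over $(A,x,\varepsilon)$, $\|G(y')-x\|^2\le(\cE_K(\delta')+\eta)n$;
\item one unit $\sfs$ of $G$ satisfies $\sfs(y')\to1$ in probability.
\end{enumerate}
In particular, if $\|A'\|\le 2$, then $G$ is $\Lambda$-stable with a deterministic $\Lambda$ polynomial in $n$.
\end{lemma}

\begin{proof}
Let $\tau_k$ be given by state evolution at $\delta'$, and let $f_k(p)=\E[x_1\mid x_1+\tau_kZ=p]$. This function is odd, nondecreasing and bounded. Its first two derivatives are bounded too, being multiples of posterior cumulants. Put $\bar A=\sqrt{n/d}\,A'$ and $\bar y=\sqrt{n/d}\,y'$. Starting from $x^0=0$ and $z^{-1}=0$, the AMP iteration is
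\begin{equation}\label{eq:ampit}
z^k=\bar y-\bar Ax^k+\mathsf b_kz^{k-1},\qquad p^k=x^k+\bar A^Tz^k,\qquad x^{k+1}=f_k(p^k),
\end{equation}
with $\mathsf b_0=0$ and $\mathsf b_k=(\delta'n)^{-1}\sum_if'_{k-1}(p_i^{k-1})$. By \cite[Theorem 2 and Section 3.3]{BM}, almost surely
\[
\frac1n\sum_i\psi(p^k_i,x_i)\to\E\,\psi(x_1+\tau_kZ,x_1)
\]
whenever $|\psi(a)-\psi(b)|\le C(1+\|a\|+\|b\|)\|a-b\|$. Thus $\|x^K-x\|^2/n\to\cE_K(\delta')$, and each $\mathsf b_k$ tends to a constant.

Approximate each $f_k$ uniformly, within $\xi$, by an odd continuous piecewise linear function $g_k$ with finitely many pieces, constant near $\pm\infty$. For suitable coefficients $c_{kj}$ and knots $\vartheta_{kj}\ge0$, and all $\sfs>0$,
\begin{equation}\label{eq:persp}
\sfs\,g_k(p/\sfs)=\sum_jc_{kj}\big[(p-\vartheta_{kj}\sfs)_+-(-p-\vartheta_{kj}\sfs)_+\big].
\end{equation}
Take $\sfs(v)=\|v\|_1/\big(d\sqrt{\cE_0+\sigma^2}\,\E|Z|\big)$, which is computed by $2d+1$ units. Given $x$, the $y_i$ are i.i.d.\ $\mathcal N(0,\|x\|^2/n+\sigma^2)$, so (iii) holds.

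Let $G(y')$ be the $K$-th iterate of \eqref{eq:ampit}, with each $\mathsf b_k$ replaced by its limit and each $f_k$ by the right-hand side of \eqref{eq:persp}. This is an odd network of depth $K+2$ and size proportional to $n$. When $\|A'\|\le2$, all the linear maps involved have bounded operator norm, and \eqref{eq:persp} is at most $C|p|$ in absolute value. This gives (i).

As $\sfs\to1$, the function \eqref{eq:persp} tends to $g_k$ uniformly. The $f_k$ are Lipschitz, and w.h.p.\ $\|A'\|\le2$ and $\|z^k\|=O(\sqrt n)$. By induction on the iterations, $\|G(y')-x^K\|\le(C'\xi+o(1))\sqrt n$ in probability, with $C'$ independent of $\xi$. A small $\xi$ gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:amp}]
Choose $K$, and then $\delta'<\delta$, with $\cE_K(\delta')\le\cE_\infty+\eta/4$. Take $G$ from Lemma \ref{lem:amp} with tolerance $\eta/4$. By the Marchenko--Pastur law and the convergence of the extreme singular values \cite{BS}, in probability
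\[
\|A\|\to1+\sqrt\delta<2,\qquad n^{-1}\operatorname{tr}(AA^T)^{-1}\to\delta/(1-\delta).
\]
On $\{\|A\|\le2\}$ we have $\|G(y')-x\|^2/n\le C(1+\|\varepsilon\|^2/n)$, and the right-hand side is uniformly integrable. Lemma \ref{lem:amp}(ii) and Markov's inequality then give $\E[\|G(y')-x\|^2\mid A]\le(\cE_\infty+\frac34\eta)n$ w.h.p. The decomposition
\[
A^\dagger y+PG(y')-x=A^\dagger\varepsilon+P(G(y')-x)
\]
is orthogonal, and $\E[\|A^\dagger\varepsilon\|^2\mid A]=\sigma^2\operatorname{tr}(AA^T)^{-1}$.

Apply Theorem \ref{thm:sim} to the law of $y$ given $A$, with accuracy $1/n$ and $r=m-d\sim(\delta-\delta')n$. The ratio $W/r$ is bounded, so $N\le n^C$. The approximation error tends to $0$, because $\E[\|y\|^2\mid A]\le(4+\sigma^2)n$. This proves \eqref{eq:amp}. The last assertion follows from $\cE_{k+1}\le\dA(\sigma^2+\cE_k)/\delta$.
\end{proof}

\subsection{Exact recovery}

The tables work at finite precision. To recover $x$ exactly, we let the network select a subspace, and use further measurements to find $x$ near that subspace. We need Gordon's escape theorem (\cite{Gordon}; see \cite[Corollary 3.3]{CRPW}). If $S$ is a subset of the unit sphere of $\R^n$, $\mathrm w(S)=\E\sup_{p\in S}\langle Z,p\rangle$, and $\Theta$ is a $j\times n$ standard Gaussian matrix, then
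\begin{equation}\label{eq:gordon}
\Prob(S\cap\ker\Theta\ne\emptyset)\le\exp\Big(-\tfrac12\big(\sqrt{j-1}-\mathrm w(S)\big)_+^2\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
\textit{Step 1: constants.}
Write $\delta=\delta_1+\delta_2+\delta_3$ with $\delta_1>\dA$, $\delta_2>0$ and $\delta_3=\pi_c+5\eta$, $\eta>0$. Split the measurements in these proportions as $m=d+r+m_3$. Let $y^\circ$ be the first $d+r$ of them, and let $A_3$ consist of the last $m_3$ rows of $A$. Choose, in this order:
\begin{itemize}
\item an integer $k$ with $1/k\le\min\{\eta,\delta_2/4\}$, and $\lambda>0$ with $\E(\|Z\|-\lambda)_+^2\le1$ for $Z$ in $\R^k$;
\item a finite nonempty set $F\subset\R$ with $\pi(F)\ge1-\pi_c-\eta$;
\item $\eta'>0$ with $3\eta'\big(1+k(1+\lambda^2)\big)\le\eta$;
\item $\xi>0$ such that the points of $F$ are more than $2\xi$ apart and $\Prob\big(0<\dist(x_1,F)\le2\xi\big)\le\eta'$.
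\end{itemize}
Since $\sigma=0$ and $\delta_1>\dA$, Lemma \ref{lem:amp} gives a network $G$ with $\|G(y')-x\|^2\le\eta'\xi^2n$ w.h.p.

\textit{Step 2: the operator.}
Partition $\{1,\dots,n\}$ into $\lceil n/k\rceil$ sets $S_g$ of size at most $k$. For each of them, append to $G$ a copy of $\sfs$ and the units $(G_i)_+$ and $(-G_i)_+$, $i\in S_g$. These units form one hidden group $I_g$, which we call a \emph{control group}. The network still has size $W=O(n)$ and is $\Lambda$-stable with $\Lambda$ polynomial in $n$.

Group the other units as in Section \ref{sec:construction}, with a constant $\ell\ge2k+1$. If $\ell$ is large enough, then $2J\le2(W/\ell+2+\lceil n/k\rceil)\le r$ for large $n$. Build the system \eqref{eq:mass}--\eqref{eq:message} for the data $y^\circ$, so that $t=\langle\omega,y^\circ\rangle$. The remaining parameters are those of \eqref{eq:param} for the accuracy $\frac12$.

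A label $q$ of a control group provides, through the functions $\alpha_j$, integer values $\alpha_{i}^+,\alpha_{i}^-,\alpha_{\sfs}$ of its units. Put $\tilde x_i(q)=(\alpha_i^+-\alpha_i^-)/\alpha_\sfs$, or $0$ if $\alpha_\sfs=0$. Call $i\in S_g$ \emph{free} if $\dist(\tilde x_i(q),F)>\xi$. Otherwise let $f_i$ be the point of $F$ nearest to $\tilde x_i(q)$. With $e_i$ the canonical basis vectors, define
\[
\cV_g(q)=\operatorname{span}\Big(\{e_i:\ i\in S_g\text{ free}\}\cup\Big\{\sum_{i\in S_g\text{ not free}}f_ie_i\Big\}\Big)\subset\R^{S_g}\subset\R^n .
\]
Replace each column $z$ of the table of $I_g$ by at most $2k+1$ copies with the same cost. Attach to these copies the vectors $0$ and $\pm4k^2\zeta^{-1}e$, where $e$ runs over an orthonormal basis of $\cV_g([z])$. Let $p(u)\in\R^n$ be the sum of all attached vectors, weighted by the corresponding unknowns. Finally, append a last block with unknown $u_*\in\R^n$, cost $\|u_*\|_1$ and equations
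\begin{equation}\label{eq:last}
A_3\big(p(u)+u_*\big)=(y_{d+r+1},\dots,y_m).
\end{equation}
Almost surely $A_3$ has full row rank. Apply Lemma \ref{lem:cascade} with $T=T_\kappa\oplus\operatorname{Id}$ and $Ou=p(u)+u_*$. For small $\kappa>0$ we obtain $B_\kappa\in\cB_{n^C}$, and $R^0_{B_\kappa}(Ax)=x$ whenever $u=\su(TAx)$ satisfies $Ou=x$.

Draw $(\omega,\theta)$ as in the proof of Theorem \ref{thm:sim}. We shall prove that, w.h.p.\ over $(A,x,\omega,\theta)$, we have $Ou=x$ for all sufficiently small $\kappa$. Since $x$ is symmetric and $\su$ is odd, it suffices to bound the probability of failure on $\{t>0\}$.

\textit{Step 3: the subspace.}
W.h.p., $\|y^\circ\|\ge1$ and $y^\circ$ is regular, because $\zeta+d\gamma\to0$. Let $\tilde x\in\R^n$ and $\cV=\bigoplus_g\cV_g$ be given by the labels $q_g$ of the control groups. They do not depend on $A_3$. By \eqref{eq:round},
\[
\big|\tfrac tQ\tilde a_j-a_j(y')\big|\le t\Lambda W/Q\le t/n\qquad\text{for all }j,
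\]
and $t/n\to0$ in probability. With \eqref{eq:decode} and Lemma \ref{lem:amp}(iii), this gives $\|\tilde x-G(y')\|=o(\sqrt n)$ in probability.

Call $i$ \emph{bad} if $|\tilde x_i-x_i|>\xi$ or $0<\dist(x_i,F)\le2\xi$. W.h.p.\ there are at most $3\eta'n$ bad indices. An index that is not bad is free if $x_i\notin F$, and has $f_i=x_i$ otherwise. Hence $x|_{S_g}\in\cV_g$ whenever $S_g$ contains no bad index. Moreover, at most $(\pi_c+\eta+3\eta'+o(1))n$ indices are free.

\textit{Step 4: the last block.}
Consider the seminorm $\Psi(z)=\min_{p\in\cV}\|z-p\|_1$, and let $p^*\in\cV$ attain the minimum for $z=x$. On each $S_g$, the vector $p^*$ has $\ell^1$ norm at most $2k$. Its coefficients in the orthonormal basis of $\cV_g$ therefore have $\ell^1$ norm at most $2k^2$.

By Proposition \ref{prop:run}, for small $\kappa$ the unknowns of a control group are nonnegative and carried by the label $q_g$. Thus $p(u)\in\cV$. Their sum is $t+\kappa y_\bullet\ge\zeta/2$. So we can redistribute them among copies of the same columns to make $p$ equal to $p^*$, and then satisfy \eqref{eq:last} with $x-p^*$ in place of $u_*$. This changes no earlier equation and no earlier cost. By lexicographic minimality,
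\[
\Psi(Ou)\le\|u_*\|_1\le\|x-p^*\|_1=\Psi(x).
\]
Also $Ou-x\in\ker A_3$ by \eqref{eq:last}. It remains to show that $\ker A_3$ misses the set $S$ of unit vectors $e$ such that $\Psi(x+se)\le\Psi(x)$ for some $s>0$.

Every $e\in S$ has nonpositive inner product with every subgradient of $\Psi$ at $x$. Hence $\mathrm w(S)^2\le\E\dist^2(Z,\lambda\,\partial\Psi(x))$, and the right-hand side is a sum over the sets $S_g$. If $x|_{S_g}\in\cV_g$, the corresponding factor of $\partial\Psi(x)$ contains the Euclidean unit ball of $\cV_g^\perp\cap\R^{S_g}$, so its term is at most $\dim\cV_g+1$. Any other term is at most $k(1+\lambda^2)$, since subgradients have entries in $[-1,1]$. By Step 3,
\[
\frac{\mathrm w(S)^2}n\le\pi_c+\eta+3\eta'+\frac2k+3\eta'k(1+\lambda^2)+o(1)\le\delta_3-\eta+o(1).
\]
As $A_3$ is independent of $S$, \eqref{eq:gordon} proves the claim of Step 2.

By Fubini's theorem and Markov's inequality, w.h.p.\ over $A$ we can now fix $(\omega,\theta)$ such that, with probability $1-o(1)$ over $x$, recovery is exact for all small $\kappa$. By continuity of measure, a single $\kappa$ works with probability $1-o(1)$.
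\end{proof}

\section{Statistical learning framework}\label{sec:learning}

The classes $\cB_N$ are not compact, so the sample bounds of \cite{source} do not apply to them. A standard semialgebraic argument, used for Lasso-type problems in \cite{BKST}, can take their place. Since $x\in[-1,1]^n$, we use the truncated loss
\[
l_B(x,y)=\min\{4,\ \|R_B(y)-x\|^2/n\}.
\]
It dominates the normalized squared error of $R_B(y)$ clipped to $[-1,1]^n$.

\begin{cor}\label{cor:erm}
In the setting of Theorem \ref{thm:amp}, let $N=\lceil n^C\rceil$. Given $A$, draw at least $n^2N^2$ independent pairs $(x,y)$, and let $\widehat B$ minimize the empirical mean of $l_B$ over $\cB_N$, up to $1/n$. Then w.h.p.\ the expectation of $l_{\widehat B}$ on a new pair is at most $\cE_\infty+\frac\delta{1-\delta}\sigma^2+2\eta$.
\end{cor}

\begin{proof}
Pad the operators with zero atoms, so that $\cB_N\subset\R^{n\times N}$. Since the minimizer of \eqref{eq:lasso} is unique, its active columns of $AB$ are linearly independent. For each of the $3^N$ sign patterns, the optimality equations thus express it as a rational function of $(B,y)$ of degree $O(N)$. So, on $\cB_N$, the relation $\|R_B(y)-x\|^2>a$ is given by a fixed Boolean formula in at most $3^N(2N+2)$ polynomial inequalities of degree $O(N)$.

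A formula in $s$ inequalities of degree $p$ with $k$ real parameters defines a class of VC dimension at most $2k\log_2(8eps)$ \cite[Theorem 2.2]{GJ}. The subgraphs of the functions $l_B$ therefore have VC dimension $O(nN^2)$. For a uniformly bounded class with subgraph dimension $v$, the expected uniform deviation of the mean of $M$ samples is $O(\sqrt{v/M})$ \cite[Theorems 2.6.7 and 2.14.1]{VW}. Here this is $O(n^{-1/2})$, and the result follows from \eqref{eq:amp}.
\end{proof}

\begin{appendices}

\section{Dictionary Learning and other operators independent of \texorpdfstring{$A$}{A}}\label{app:DL}

The idea is that successful recovery yields a good monotone denoiser, which cannot exist. The link between phase transitions and denoising is well known; see \cite{DMM,CM}.

\begin{proof}[Proof of Proposition \ref{prop:barrier}]
\textit{Step 1: a scalar bound.}
Let $\mathcal M(\tau)$ be the infimum of $\E\big(\chi(x_1/\tau+Z)-Z\big)^2$ over nondecreasing $\chi\colon\R\to\R$. We claim that
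\begin{equation}\label{eq:scalar}
\liminf_{\tau\to0}\mathcal M(\tau)\ge\dD(\rho).
\end{equation}
By symmetry and convexity we may take $\chi$ odd. Fix $H>0$ and put $\lambda=\chi(H)\ge0$. For $|Z|\le H$ we have $(\chi(Z)-Z)^2\ge(|Z|-\lambda)_+^2$.

Let $\bar x$ have the law of $x_1$ given $x_1\ne0$. Translations are continuous in $L^1$, so the total variation distance between $(\bar x+\tau Z,Z)$ and $(\bar x,Z)$ tends to $0$. Also $|\chi(\bar x/\tau)|\ge\lambda$ unless $|\bar x|<H\tau$, and $\E\min\{H,(a-Z)^2\}$ is nondecreasing in $|a|$. Hence the left-hand side of \eqref{eq:scalar} is at least
\[
\inf_{\lambda\ge0}\Big\{(1-\rho)\,\E\big[(|Z|-\lambda)_+^2;\,|Z|\le H\big]+\rho\,\E\min\{H,(\lambda-Z)^2\}\Big\}.
\]
As $H\to\infty$, the expression in braces increases, locally uniformly, to the one in \eqref{eq:thresholds}. Its second term is nondecreasing in $\lambda$, which excludes large $\lambda$. This proves \eqref{eq:scalar}. We can thus fix $\tau>0$ and $0<c<\tau\sqrt{1-\delta}$ with
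\begin{equation}\label{eq:c}
\sqrt{\tau^2\delta+2c\tau}+c<\tau\sqrt{\mathcal M(\tau)} .
\end{equation}

\textit{Step 2: a convex set.}
Suppose that, along a subsequence, with probability at least $2\eta>0$ some $z=B\hat u$ as in the statement has $\|z-x\|\le c\sqrt n$. Let $E$ be the set of those $x$ for which this has conditional probability at least $\eta$. Then $\Prob(E)\ge\eta$. Define
\[
f(z)=\min\{\|u\|_1:\ Bu=z\},\qquad \underline f(x)=\min\{f(z):\ \|z-x\|\le c\sqrt n\}.
\]
Let $l<\infty$ be a median of $\underline f$ on $E$, and let $\cK=\{f\le l\}$, a compact convex set. Both $E^-=E\cap\{\underline f\le l\}$ and $E^+=E\cap\{\underline f\ge l\}$ have probability at least $\eta/2$. On $E^-$ we have $F_1(x):=\dist(x,\cK)\le c\sqrt n$.

Let $x\in E^+$, and let $z$ be as above. Then $f(z)\ge l$, and $z$ minimizes $f$ on $z+\ker A$. By homogeneity, $Az$ is not an interior point of $A\{f\le f(z)\}$. A supporting hyperplane gives a unit vector $p\in\operatorname{Im}A^T$ with $\max_\cK\langle p,\cdot\rangle\le\langle p,z\rangle$. So, with probability at least $\eta$, the space $\operatorname{Im}A^T$ meets
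\[
S_x=\Big\{p:\ \|p\|=1,\ \max_{z'\in\cK}\langle p,z'-x\rangle\le c\sqrt n\Big\}.
\]
This space is distributed as the kernel of an $(n-m)\times n$ Gaussian matrix, so \eqref{eq:gordon} gives $\mathrm w(S_x)\ge\sqrt{n-m}-O(1)$. For $p\in S_x$ we have $\dist(x+\tau Z,\cK)\ge\tau\langle p,Z\rangle-c\sqrt n$. Therefore, on $E^+$,
\[
F_2(x):=\E_Z\dist(x+\tau Z,\cK)\ge\tau\sqrt{n-m}-c\sqrt n-O(1).
\]

\textit{Step 3: a denoiser.}
The functions $F_1$ and $F_2$ are convex and $1$-Lipschitz. Such functions of independent variables in $[-1,1]$ have variance at most $4$ \cite[Theorem 3.17]{BLM}. By Chebyshev's inequality, the bounds of Step 2 thus hold for $\E F_1$ and $\E F_2$, up to $O(1)$.

Let $\Pi$ be the projection onto $\cK$, and let $v=x+\tau Z$. We have $\|\Pi v-\Pi x\|^2\le\|v-\Pi x\|^2-\|v-\Pi v\|^2$, and so
\[
\E\|\Pi v-\Pi x\|^2\le\tau^2n+\E F_1^2-(\E F_2)^2\le\big(\tau^2\delta+2c\tau+o(1)\big)n .
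\]
Hence $(\E\|\Pi v-x\|^2/n)^{1/2}\le\sqrt{\tau^2\delta+2c\tau}+c+o(1)$.

On the other hand, $\Pi v-x=\tau Z-(v-\Pi v)$. The map $v\mapsto v-\Pi v$ is monotone, so its $i$-th component is nondecreasing in $v_i$. Conditioning on the other coordinates of $v$ gives $\E\|\Pi v-x\|^2\ge n\tau^2\mathcal M(\tau)$. This contradicts \eqref{eq:c}.
\end{proof}

\section{Proof of Proposition \ref{prop:thresholds}}\label{app:thresholds}

\begin{proof}
Soft thresholding at level $\lambda\tau$ has risk $\tau^2\E(|Z|-\lambda)_+^2$ at $0$, and at most $\tau^2(1+\lambda^2)$ elsewhere \cite{DJ}. It is unbounded, so it differs from the posterior mean on a set of positive measure. Hence $\mmse(\tau)/\tau^2<\dD(\rho)$ for every $\tau>0$. This ratio is continuous and tends to $0$ as $\tau\to\infty$. Hard thresholding at level $\lambda\tau$ gives
\begin{equation}\label{eq:hard}
\frac{\mmse(\tau)}{\tau^2}\le\rho+\E[Z^2;\,|Z|>\lambda]+\E\,\psi_\lambda(x_1/\tau),\qquad\psi_\lambda(v)=v^2\,\Prob(|v+Z|\le\lambda).
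\end{equation}
The function $\psi_\lambda$ is bounded and vanishes at $0$ and at infinity, so the last term tends to $0$ with $\tau$. Letting $\lambda\to\infty$, we find $\limsup_{\tau\to0}\mmse(\tau)/\tau^2\le\rho<\dD(\rho)$. The supremum $\dA$ is therefore smaller than $\dD(\rho)$.

For the second assertion, let the nonzero entries have a uniform sign and a modulus with density $1/(Rv)$ on $[e^{-R},1]$. The last term in \eqref{eq:hard} is then at most $R^{-1}\int_0^\infty\psi_\lambda(v)\,dv/v$, for every $\tau$, and the integral is finite. It suffices to take $\lambda$ large, and then $R$ large.
\end{proof}

\end{appendices}

\end{document}
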